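# A Direct Proof of the Covering-Number Bound for POMDP Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering number of the reachable belief space is a measure of how hard a partially observable Markov decision process (POMDP) is. Zhang, Littman, and Chen (2012) stated that it bounds the length of the single random trajectory needed to learn to predict observations. Their argument combines a contraction property of beliefs, a reduction to learning fully observable models, and a structure-learning algorithm. The contraction property does not hold in general. In this paper, we prove the bound without any of these ingredients. The learner is one Bayesian mixture, and its analysis consists of four short lemmas and three textbook inequalities. The proof also lowers the dependence on the accuracy $\varepsilon$ from $\varepsilon^{-3}$ to $\varepsilon^{-1}\ln(1/\varepsilon)$.

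## Introduction

A basic question about POMDPs is which of their features make planning and learning expensive. The number of hidden states is an unreliable guide, because a large model may reach only a few distinguishable beliefs. Hsu, Lee, and Rong (2007) showed that approximate planning takes time polynomial in the *covering number*, the number of small balls needed to contain all reachable beliefs. The same measure has since been applied to heuristic planning (Zhang, Hsu, and Lee 2014) and to off-policy evaluation (Zhu and Lu 2026).

Zhang, Littman, and Chen (2012) carried the idea over to learning. Their main theorem, Proposition 2 of their paper, concerns an agent that takes uniformly random actions, cannot reset, and knows the $\delta$-covering number $N$. Let $A$ and $Z$ be the action and observation sets, and let $0<2\delta\le\varepsilon\le1$. The theorem says that the agent can reach average squared prediction error at most $\varepsilon$, with probability at least $1-\alpha$, on a trajectory of length

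$$L=\mathcal O\Big(\frac{k}{\varepsilon^3}\ln\frac k\alpha\Big),\qquad k=N^{|A||Z|+1}.\tag{1}$$

Their argument, the only one we know of, seeks an $N$-node graph that follows the belief from ball to ball indefinitely. It then selects this graph with the adaptive $k$-meteorologists algorithm (Diuk, Li, and Leffler 2009). The argument has two gaps. First, the existence of the graph (their Lemma 3) is derived from strict contraction of belief updates in expectation. This is not a hypothesis of the theorem, and it can fail: if actions permute the states and observations are uninformative, every update preserves distances. Second, the argument counts $N^{|A||Z|}$ graphs, whereas there are $N^{N|A||Z|}$.

Here, we give a complete proof with less machinery. No graph has to be right indefinitely, and none has to be identified. If beliefs are rounded only once every $h$ steps, the resulting graph stays adequate for about $h/\varepsilon$ steps. When it fails, a Bayesian mixture restarts it at a price of about $\ln N$ in log-likelihood. For $h$ of order $\ln N$, this is a price of order $\varepsilon$ per step.

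The tools come from sequence prediction. Bounding squared error through the likelihood of a mixture goes back to Solomonoff (1978), and paying for restarts is standard (Willems 1996; Herbster and Warmuth 1998). Closest in method are Han, Jiang, and Wu (2024), who use compression to predict hidden Markov models without mixing assumptions. Their bounds, like the hidden-Markov bounds of Sharan et al. (2018), depend on the number of hidden states. Our contribution is to make these tools work from the covering number alone.

## Preliminaries

Consider a POMDP with finite sets $S,A,Z$, transition function $T$, observation function $\Omega$, and initial belief $b_0$. Rewards play no role. Let $\Sigma=A\times Z$ and $m=|\Sigma|$. We assume $m\ge2$, since otherwise there is nothing to predict. Histories are words over $\Sigma$. For a distribution $Q$ on infinite words, $Q(u)$ is the probability of beginning with $u$.

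Throughout, $\|\cdot\|$ is the $L^1$ norm. Inequalities, maxima, and positive parts of vectors are taken coordinatewise. The total variation distance between distributions is $d(p,q)=\|(p-q)_+\|=\frac12\|p-q\|$.

For $\sigma=(a,z)$, define the matrix $T_\sigma(s,s')=T(s,a,s')\Omega(a,s',z)/|A|$. Let $T_u$ be the product of these matrices along a word $u$. Let $P_b$ be the distribution of the trajectory from belief $b$ under uniformly random actions, and let $b^u$ be the belief after $u$ when $P_b(u)>0$. Then

$$bT_u=P_b(u)\,b^u,\qquad \sum_{\sigma\in\Sigma}\|\nu T_\sigma\|=\|\nu\|\quad\text{for every }\nu\ge0.\tag{2}$$

Applying the second identity repeatedly to $(b-b')_+$ shows that $P_b$ and $P_{b'}$ are within distance $d(b,b')$ on words of any fixed length.

**Definition 1.** *The reachable belief space is $\mathcal R(b_0)=\{b_0^u:P_{b_0}(u)>0\}$. Its $\delta$-covering number $|C_{\mathcal R}(\delta)|$ is the least number of $L^1$ balls of radius $\delta$ whose union contains it.*

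Fix $0<2\delta\le\varepsilon\le1$ and an integer $N\ge\max\{2,|C_{\mathcal R}(\delta)|\}$. Enlarging the balls preserves a cover, so we may take $\delta=\varepsilon/2$. Give each reachable belief $b$ the *label* $\ell(b)\in\{1,\dots,N\}$ of a ball containing it. For each label $i$, choose a reachable belief $r_i$ with that label, or $r_i=b_0$ if there is none. Then

$$d(b,r_{\ell(b)})\le\delta\qquad\text{for all }b\in\mathcal R(b_0).\tag{3}$$

Let $x_t=a_1z_1\cdots a_tz_t$ be the history at time $t$, and let $b_t=b_0^{x_t}$. Given only $x_t$ and $a_{t+1}$, a learner outputs a distribution $\hat P(\cdot\,|b_t,a_{t+1})$ on $Z$. Its cumulative error against the true observation probabilities is

$$E_L=\sum_{t=0}^{L-1}\big[P(z_{t+1}|b_t,a_{t+1})-\hat P(z_{t+1}|b_t,a_{t+1})\big]^2.$$

We use the following standard results and no others.

- *Pinsker's inequality.* $\mathrm{KL}(p\|q)\ge2d(p,q)^2$.
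- *Ville's inequality.* For a nonnegative supermartingale with $Y_0=1$, $\Pr(\sup_tY_t\ge1/\beta)\le\beta$.
- *The Azuma–Hoeffding inequality.* If each of $X_1,\dots,X_J\in[0,H]$ has conditional mean at least $\mu$ given its predecessors, then $\Pr(\sum_jX_j\le J(\mu-y))\le e^{-2Jy^2/H^2}$ for $y>0$.

## A Mixture Algorithm for Predicting Observations

In this section, we describe the learner. Its parameters are

$$n=\lfloor1/\delta\rfloor,\quad h=\lceil e\ln N+30\ln m\rceil,\quad H=nh,\quad g=\Big\lceil\frac{n}{3Nm}\Big\rceil,\quad D=Nm^h.$$

A *hypothesis* $\theta$ consists of two graphs on the nodes $1,\dots,N$.

The *block graph* has a successor $f(i,u)\in\{1,\dots,N\}$ and a count $c(i,u)\in\{1,\dots,nm^h\}$ for each node $i$ and block $u\in\Sigma^h$. At node $i$, it emits $u$ with probability proportional to $c(i,u)$ and moves to $f(i,u)$. Let $\hat Q_i$ be the distribution of its output when started at $i$.

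The *step graph* has an edge from $i$ to $j$ marked $\sigma$ for all $i,\sigma,j$, with a weight $\lambda(i,\sigma,j)\in\{1/n,2/n,\dots,1\}$. Let $V(v)$ be the largest product of weights along a path that spells the word $v$.

A hypothesis describes a stretch $w$ on which the block graph works, followed by $g$ steps $v$ in which it may fail. Formally, $\mu_\theta$ is the distribution on finite words given by

$$\mu_\theta(wv)\ \propto\ V(v)\sum_{i=1}^N\hat Q_i(w),\qquad |w|\in\{0,g,2g,\dots\},\quad |w|<H,\quad |v|=g.\tag{4}$$

Thus a failure is located only to within $g$ steps. Locating it exactly would add $\ln(1/\varepsilon)$ to the price of every restart.

Since $N^2m\le D$, the set $\Theta$ of all hypotheses satisfies

$$|\Theta|=(nD)^D\,n^{N^2m}\le(nD)^{2D}.\tag{5}$$

Choose $\theta\in\Theta$ uniformly and concatenate independent samples from $\mu_\theta$. Let $M$ be the distribution of the resulting infinite word. For every finite word $x$, the value $M(x)$ is positive and can be computed by a finite sum. Algorithm 1 predicts with $M$.

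**Algorithm 1: Mixture Prediction**

```
Input: A, Z, N, ε.
x = the empty word;
for t = 0, 1, 2, ... do
    take a uniformly random action a;
    predict each z with probability M(x a z) / Σ_z' M(x a z');
    receive the observation z and append (a, z) to x;
```

## The Covering Number and the Error of the Mixture

In this section, we state four lemmas and then the main result. All proofs are in the Appendix.

Lemma 1 says that rounding the belief once per block costs $\delta$ per block. It is a form of the simulation lemma (Kearns and Singh 2002). Let $Q_i$ be the output distribution of the *exact* block graph started at $i$. At any node $j$, this graph emits $u\in\Sigma^h$ with probability $P_{r_j}(u)$ and moves to $\ell(r_j^u)$.

**Lemma 1.** *For every reachable $b$ and integer $j\ge0$, the distributions $P_b$ and $Q_{\ell(b)}$ are within distance $j\delta$ on words of length $jh$.*

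We obtain a hypothesis $\theta^*$ by rounding the true probabilities up:

- $f(i,u)=\ell(r_i^u)$, or any node if $P_{r_i}(u)=0$.
- $c(i,u)$ is the least positive integer that is at least $nm^hP_{r_i}(u)$.
- $\lambda(i,\sigma,j)$ is the least positive multiple of $1/n$ that is at least $P_b(\sigma)$ for every reachable $b$ with $\ell(b)=i$, $P_b(\sigma)>0$, and $\ell(b^\sigma)=j$.

From now on, $\hat Q_i$ and $V$ refer to $\theta^*$. Lemma 2 says that $V$ dominates all the true distributions and has small total mass. It bounds a maximum-likelihood sum of the kind introduced by Shtarkov (1987).

**Lemma 2.** *For every reachable $b$ and word $v$, $P_b(v)\le V(v)$. Moreover, $\sum_{v\in\Sigma^g}V(v)\le eNm$.*

For the analysis only, we cut the trajectory into *segments*. The segment starting at belief $b$ is the shortest nonempty prefix $u$ of the remaining trajectory such that $g$ divides $|u|$ and

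$$|u|\ge H\qquad\text{or}\qquad P_b(u)>100\,Q_{\ell(b)}(u).$$

The next segment starts at $b^u$. Lemma 3 says that segments are cheap to describe and long on average.

**Lemma 3.** *Let $\tau=(1-\delta)h/\varepsilon$. The segment $u$ starting at any reachable $b$ satisfies*

$$\text{(a)}\quad P_b(u)\le e^{1.5\varepsilon\tau}\mu_{\theta^*}(u),\qquad\qquad\text{(b)}\quad\mathbf E\min\{|u|,H\}\ge0.96\,\tau.$$

Lemma 4 turns likelihood into prediction error. It combines a standard exponential-moment argument (see Zhang 2006) with an inequality of Gilardoni (2010), which we reprove.

**Lemma 4.** *For $0<\beta<1$, with probability at least $1-\beta$, Algorithm 1 satisfies*

$$E_t\le\frac59\ln\frac{P_{b_0}(x_t)}{M(x_t)}+6\ln\frac1\beta\qquad\text{for all }t\text{ simultaneously.}$$

By Lemma 3, about $L/\tau$ segments cover $L$ steps, and together they cost about $1.5\varepsilon L$ in log-likelihood. Lemma 4 multiplies this cost by $5/9$, which gives the main result.

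**Proposition 1.** *Let $0<2\delta\le\varepsilon\le1$, $0<\alpha<1$, and $N\ge\max\{2,|C_{\mathcal R}(\delta)|\}$. On a single trajectory of uniformly random actions without reset, Algorithm 1 achieves $E_L/L\le\varepsilon$ with probability at least $1-\alpha$ for each*

$$L\ge L_0=\frac{2500\,D}{\varepsilon}\ln\frac{2D}{\varepsilon\alpha}.$$

*Furthermore, $D=\mathcal O(k)$ for $k=N^{|A||Z|+1}$, and so $L_0=\mathcal O(\frac{k}{\varepsilon^3}\ln\frac k\alpha)$. The implied constants are absolute.*

This proves (1) with an absolute constant whenever the covering number is at least two. When it is one, taking $N=2$ gives (1), for $\alpha$ bounded away from one, with a constant that depends on $|A||Z|$.

No absolute constant is possible in that degenerate case, where $k=1$. Take one state, and let each action always return its own fixed, independently chosen random bit. For $L\le|A|/2$, each action taken is new with probability at least $1/2$, and a new action causes expected error at least $1/4$. The expected average error is therefore at least $1/8$, which rules out $\varepsilon=\alpha=1/20$.

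## Conclusion

This paper proves the covering-number bound for learning POMDPs without reset by a direct likelihood comparison. There are two contributions. First, the proof is elementary and needs no contraction, mixing, or structure learning. Second, it gives a stronger bound. Up to logarithmic factors, the trajectory length is linear in $1/\varepsilon$, and the exponent of the covering number falls from $1+|A||Z|$ to $1+e\ln(|A||Z|)$.

Like the original theorem, the result concerns sample size only. Algorithm 1 is not computationally efficient, and the constant in $D=\mathcal O(k)$ is very large.

## Appendix

**Proof of Lemma 1.** We use induction on $j$, the case $j=0$ being trivial. Let $i=\ell(b)$. By (2) and (3), $P_b$ is within $\delta$ of $P_{r_i}$. The first block $u$ has the same distribution under $P_{r_i}$ and $Q_i$. Given $u$, they continue as $P_{b'}$ and $Q_{\ell(b')}$, where $b'=r_i^u$ is reachable. By induction, these are within $(j-1)\delta$ on the remaining $j-1$ blocks. Average over $u$ and apply the triangle inequality. □

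**Proof of Lemma 2.** Suppose $P_b(v)>0$. The labels of the beliefs visited along $v$ form a path in the step graph. Each weight on this path is at least the probability of the corresponding step, so $P_b(v)\le V(v)$.

Next, we show that each edge has a vector $\xi_{i\sigma j}\ge0$ with

$$\lambda(i,\sigma,j)\,r_j\le r_iT_\sigma+\xi_{i\sigma j},\qquad\|\xi_{i\sigma j}\|\le3/n.\tag{6}$$

If the weight is $1/n$, take $\xi_{i\sigma j}=r_j/n$. Otherwise, some reachable $b$ with $\ell(b)=i$ and $\ell(b^\sigma)=j$ has $\lambda(i,\sigma,j)\le P_b(\sigma)+1/n$. Since $P_b(\sigma)b^\sigma=bT_\sigma$,

$$\lambda(i,\sigma,j)\,r_j\le r_iT_\sigma+(b-r_i)_+T_\sigma+(r_j-b^\sigma)_++r_j/n.$$

By (2), (3), and $\delta\le1/n$, each of the last three terms has norm at most $1/n$. This proves (6).

Let $V_j(v)$ be the largest product of weights along a path that spells $v$ and ends at $j$, with value $1$ for the empty word. Define the vector $\nu_v=\max_jV_j(v)\,r_j$, so that $V(v)\le\|\nu_v\|$. Given $v,\sigma,j$, choose $i$ with $V_j(v\sigma)=V_i(v)\lambda(i,\sigma,j)$. Multiplying (6) by $V_i(v)$ gives

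$$V_j(v\sigma)\,r_j\le\nu_vT_\sigma+\|\nu_v\|\,\xi_{i\sigma j}.$$

Take the maximum over $j$, bounding the maximum of the $N$ error vectors by their sum. Then take norms and sum over $\sigma$ using (2):

$$\sum_\sigma\|\nu_{v\sigma}\|\le(1+3Nm/n)\,\|\nu_v\|.$$

The vector for the empty word has norm at most $N$, and $g-1\le n/(3Nm)$. Hence $\sum_{|v|=g-1}V(v)\le eN$. Since $V(v\sigma)\le V(v)$, one more symbol multiplies this sum by at most $m$. □

**Proof of Lemma 3.** Let $i=\ell(b)$.

(a) The counts at each node sum to at most $(n+1)m^h$. So each block probability of the exact graph is at most $1+1/n$ times that of $\theta^*$. It follows that $Q_i(w)\le e\hat Q_i(w)$ for $|w|=H$ and, by summing over extensions, for all shorter $w$.

Write $u=wv$ with $|v|=g$. Either $w$ is empty or the segment did not end at $w$. In both cases $|w|<H$ and $P_b(w)\le100Q_i(w)$. By Lemma 2,

$$P_b(u)=P_b(w)P_{b^w}(v)\le100e\,\hat Q_i(w)V(v).$$

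Also by Lemma 2, the normalizing constant in (4) is at most $\lceil H/g\rceil\cdot N\cdot eNm$. Therefore $P_b(u)\le K\mu_{\theta^*}(u)$, where $K=100e^2N^2m\lceil H/g\rceil$.

It remains to bound $K$. If $\delta\le1/4$, we use $\lceil H/g\rceil\le3Nmh$. If $1/4<\delta\le1/2$, we use $\lceil H/g\rceil\le H\le3h$. In both cases $K\le300e^2m^2h\,N^{4(1-\delta)}$. Since $1-\delta\ge1/2$, $\ln(300e^2)\le8$, and $\ln h\le0.01h+4$,

$$\frac{\ln K}{1-\delta}\le4\ln N+4\ln m+24+0.02h\le1.5h.$$

The last step holds because $1.48h\ge4\ln N+44\ln m$ and $40\ln m\ge24$. Thus $\ln K\le1.5\varepsilon\tau$.

(b) For $1\le j\le n$, the event $|u|<jh$ is determined by the first $jh$ symbols. It is a disjoint union of events of the form "the trajectory begins with $u'$", where $P_b(u')>100Q_i(u')$. Its probability under $Q_i$ is therefore at most $0.01$. By Lemma 1, its probability under $P_b$ is at most $j\delta+0.01$. Hence

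$$\mathbf E\min\{|u|,H\}\ge h\sum_{j=1}^n(1-j\delta-0.01)=h\Big(n-\frac{\delta n(n+1)}2\Big)-0.01H.$$

The concave function $y-\delta y(y+1)/2$ equals $(1-\delta)/(2\delta)=\tau/h$ at both $y=1/\delta-1$ and $y=1/\delta$. Since $n$ lies between these points, the first term is at least $\tau$. Finally, $H\le h/\delta\le4\tau$. □

**Proof of Lemma 4.** Let $p,q$ be distributions on $Z$ with $q>0$. Put $B=\sum_zp(z)^{0.9}q(z)^{0.1}$ and $\rho=p^{0.9}q^{0.1}/B$. With $d_1=d(\rho,p)$ and $d_2=d(\rho,q)$, Pinsker's inequality gives

$$\begin{aligned}-\ln B&=0.9\,\mathrm{KL}(\rho\|p)+0.1\,\mathrm{KL}(\rho\|q)\ge1.8d_1^2+0.2d_2^2\\&=0.18(d_1+d_2)^2+0.02(9d_1-d_2)^2\ge0.18\,d(p,q)^2.\end{aligned}\tag{7}$$

Define $Y_t=\big(M(x_t)/P_{b_0}(x_t)\big)^{0.1}e^{0.18E_t}$. Fix $x_t$, and let $\pi$ be the conditional distribution of the next action under $M$. Given the next action $a$, let $p$ and $q$ be the true and predicted distributions of the next observation $z$. Then

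$$\frac{Y_{t+1}}{Y_t}=\big(|A|\pi(a)\big)^{0.1}\Big(\frac{q(z)}{p(z)}\Big)^{0.1}e^{0.18(p(z)-q(z))^2}.$$

We have $|p(z)-q(z)|\le d(p,q)$. So by (7), the product of the last two factors has mean at most $1$ given $a$. The first factor has mean at most $1$ by Jensen's inequality, because $a$ is uniform. Thus $Y_t$ is a nonnegative supermartingale with $Y_0=1$. By Ville's inequality, with probability at least $1-\beta$ we have $Y_t\le1/\beta$ for all $t$. Take logarithms and divide by $0.18$. □

**Proof of Proposition 1.** For the analysis, let the trajectory continue forever. Put $\Lambda=D\ln\frac{2D}{\varepsilon\alpha}$, so that $\varepsilon L\ge2500\Lambda$. Each of $h$, $h\ln(2/\alpha)$, and $D\ln(nD)$ is at most $\Lambda$.

Let $J=\lceil L/(0.9\tau)\rceil$, and note that $J\ge\varepsilon L/h\ge2500\ln(2/\alpha)$. Let $u_1,\dots,u_J$ be the first $J$ segments, and let $t$ be their total length. Each segment starts at a stopping time and from a reachable belief, so Lemma 3 applies conditionally on the earlier segments. Apply the Azuma–Hoeffding inequality to $\min\{|u_j|,H\}$. By Lemma 3(b) and $H\le4\tau$,

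$$\Pr(t<L)\le e^{-2J(0.06/4)^2}\le e^{-J/2500}\le\alpha/2.$$

One way for $M$ to produce $x_t=u_1\cdots u_J$ is to choose $\theta^*$ and then sample exactly these words. By Lemma 3(a),

$$M(x_t)\ge|\Theta|^{-1}\prod_{j=1}^J\mu_{\theta^*}(u_j)\ge|\Theta|^{-1}e^{-1.5\varepsilon\tau J}P_{b_0}(x_t).$$

With (5) and $\varepsilon\tau\le h$, this gives $\ln\big(P_{b_0}(x_t)/M(x_t)\big)\le\frac53\varepsilon L+3.5\Lambda$. Now apply Lemma 4 with $\beta=\alpha/2$. With probability at least $1-\alpha$, its conclusion holds and $t\ge L$, so

$$E_L\le E_t\le\frac59\Big(\frac53\varepsilon L+3.5\Lambda\Big)+6\Lambda\le\frac{25}{27}\varepsilon L+8\Lambda\le\varepsilon L.$$

Finally, $D\le N^{1+e\ln m}m^{1+30\ln m}$. Since $e\ln m\le m$ and $N\ge2$,

$$D/k\le2^{-(m-e\ln m)}\,m^{1+30\ln m}.$$

The right side tends to $0$ as $m\to\infty$, so it is bounded by an absolute constant. As $k\ge8$, we obtain $L_0=\mathcal O(\frac k\varepsilon\ln\frac k{\varepsilon\alpha})=\mathcal O(\frac k{\varepsilon^3}\ln\frac k\alpha)$. □
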